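\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\title{\Large A short proof of asymptotic linearity for debiased estimators of weighted cumulative treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Restricted mean survival time and restricted mean time lost summarize treatment effects on censored outcomes, and weighted versions of both are used when overlap is poor. \citet{xu2023} introduced cross-fitted estimators of these quantities and stated that they are consistent, asymptotically linear uniformly in the restriction time, and efficient. We prove these conclusions from three short lemmas, treating both estimands and continuous, discrete or mixed times together. Because each estimator is an integral over time, a variance bound at each time already controls the whole curve. No martingale theory, Duhamel equation or entropy bound is needed. The proof also gives a necessary and sufficient condition for the linear expansion. This matters because one of the original regularity conditions can never hold, and once it is relaxed, some of the original remainder conditions are too weak. We give the correction and examples showing that one is needed.

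\medskip
\noindent\textbf{Keywords}: Competing risks; Cross-fitting; Influence function; Restricted mean survival time; Restricted mean time lost; Weighted average treatment effect.

\section{Introduction}

Observational comparisons of survival are hard when some patients almost always receive the same treatment, and when no reliable parametric model is available for treatment, failure or censoring. The first difficulty can be eased by tilting the target population towards patients who might have received either treatment \citep{crump2006,li2018}. The second can be eased by combining influence functions with cross-fitted machine learning \citep{chernozhukov2018}. \citet{xu2023} brought these remedies together for the restricted mean survival time (RMST) and, under competing risks, the restricted mean time lost (RMTL) of \citet{andersen2013}. Their main result, Theorem~3, is the pointwise and uniform asymptotic linearity of the resulting estimators, together with an optimality property of overlap weights.

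Their proof follows the analysis of survival curves by \citet{westling2024}. It converts censoring martingales into event martingales, obtains the remainder from the Duhamel equation, splits the error of the fitted influence function into 14 terms for the RMST and 36 for the RMTL, and applies a maximal inequality for empirical processes. At a single restriction time the last step can be replaced by Chebyshev's inequality. Results of that kind are given by \citet{ziersen2025} for the unweighted RMTL and by \citet{tenkorang2026} for a weighted RMST under continuous censoring. One can also obtain an expansion for the RMST by integrating one for the survival curve, as in \citet{fang2026}.

We give a proof that reaches the uniform statement with no more work than the pointwise one. Both estimands are integrals of a single cumulative incidence function. We write its pseudo-outcome as a Stieltjes integral, so that its bias follows from the product rule (Lemma~\ref{lem:bias}) and its continuity in the nuisance functions from one integration by parts (Lemma~\ref{lem:stable}). We then expand a weighted mean with an error that is small only after integration over time (Lemma~\ref{lem:mean}). This needs just the variance of a sample mean, and it suffices because
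$$
\sup_{t\le\tau}\Big|\int_0^t \xi_s\,\dd s\Big|\le\int_0^\tau|\xi_s|\,\dd s .
$$
A uniform expansion of the survival curve, which is where entropy bounds enter, is never required.

Several ingredients are known. The pseudo-outcome is that of \citet{robins1992} and \citet{rubin2007}, in an arrangement close to that of \citet{cui2023}. Lemma~\ref{lem:bias} is a form of the usual doubly robust bias formula; see \citet{sandqvist2024} for a general version. Replacing empirical process theory by a second moment in a function space is the approach of \citet{luedtke2024} to Hilbert-valued parameters. The optimality of overlap weights is the Cauchy--Schwarz argument of \citet{crump2006} and \citet{li2018}. We prove what we use of these. Our contribution is the short route through them, and the exact remainder condition that it yields.

Section~2 sets out the data and estimands, and Section~3 the influence function and estimators. Section~4 states the asymptotic results and compares their conditions with the original ones, which need two corrections. Section~5 discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

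\section{Data and Estimands}

\subsection{Notations}

Let $X$ be the baseline covariates, $A\in\{0,1\}$ the treatment, $T>0$ the failure time, $J\in\{1,\ldots,j^*\}$ its cause and $C>0$ the censoring time. We observe $n$ independent copies of $O=(X,A,\tT,\tJ)\sim P_0$, where $\tT=T\wedge C$, $\Delta=I(T\le C)$ and $\tJ=\Delta J$. The potential outcomes under treatment $a$ are $(T^a,J^a)$.

Fix a horizon $\tau<\infty$, an arm $a$ and a set of causes $\cJ\subseteq\{1,\ldots,j^*\}$. Suppressing $a$ and $X$, write
\begin{align*}
\pi_0&=P(A=a\mid X), & F_0(u)&=P(T\le u,\,J\in\cJ\mid A=a,X),\\
S_0(u)&=P(T>u\mid A=a,X), & G_0(u)&=P(C>u\mid A=a,X).
\end{align*}
We write $Pf$ for the mean of $f$ under $P$, holding any fitted functions fixed, $P_n$ for the empirical distribution, and $\|\cdot\|$ for the $L^2(P_0)$ norm. Functions of time and $O$ are jointly measurable. A subscript minus denotes the left limit, so that the product rule for right-continuous functions of bounded variation reads $\dd(UV)=U\,\dd V+V_-\,\dd U$.

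\subsection{Estimands and identification}

For a constant $\epsilon\in(1,\infty)$ and both arms, we make the assumptions of \citet{xu2023}.

\begin{assumption}\label{as:pos}
(Positivity) $\pi_0\ge1/\epsilon$ and $G_0(\tau-)\ge1/\epsilon$ almost surely.
\end{assumption}

\begin{assumption}\label{as:causal}
(Consistency and ignorability) $(T,J)=(T^A,J^A)$ and $(T^a,J^a)\perp\!\!\!\perp A\mid X$.
\end{assumption}

\begin{assumption}\label{as:cens}
(Independent censoring) $(T^a,J^a)\perp\!\!\!\perp C\mid A,X$.
\end{assumption}

Let $h_0(X)\ge0$ be a bounded tilting function with $P_0h_0>0$. The weighted mean time lost to the causes in $\cJ$ by time $t\le\tau$ is
$$
\psi_0(t)=\frac{E\{h_0(X)(t-T^a\wedge t)I(J^a\in\cJ)\}}{E\{h_0(X)\}}
=\frac{P_0\{h_0\mu_0(t)\}}{P_0h_0},\qquad \mu_0(t)=\int_0^tF_0(s)\,\dd s .
$$
The second equality uses Assumption~\ref{as:causal} and $t-T^a\wedge t=\int_0^tI(T^a\le s)\,\dd s$. For $\cJ=\{j\}$, $\psi_0(t)$ is the weighted RMTL of cause $j$. When $\cJ$ contains all causes, $F_0=1-S_0$ and $t-\psi_0(t)$ is the weighted RMST. Treatment effects are differences between arms, so it is enough to study $\psi_0$.

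\section{Methods}

\subsection{Efficient influence function}

A nuisance value $\eta=(h,\pi,S,F,G)$ is \emph{admissible} if $P_0h>0$ and, for almost every $X$,
\begin{itemize}
\item $h$ and $F$ take values in $[0,\epsilon]$, while $\pi$, $S$ and $G$ take values in $[1/\epsilon,1]$;
\item $F$, $1-S$ and $1-G$ are right-continuous, nondecreasing and zero at time zero.
\end{itemize}
Here $S$ and $F$ are defined on $[0,\tau]$ and $G$ on $[0,\tau)$. For the RMST we take $F=1-S$. For the RMTL, $\dd F=S_-\,\dd\Lambda_j$, where $\Lambda_j$ is the cumulative hazard of cause $j$.

For $s\le\tau$, put $Q_s(u)=I(u<s)\{F(s)-F(u)\}/S(u)$ and $z=s\wedge\tT$. The pseudo-outcome for $I(T\le s,J\in\cJ)$ is
\begin{equation}\label{eq:Y}
Y_s=\frac{I(\tT\le s,\tJ\in\cJ)+(1-\Delta)Q_s(\tT)}{G(z-)}-\int_{(0,z)}Q_s\,\dd(1/G).
\end{equation}
We also define
$$
\mu(t)=\int_0^tF(s)\,\dd s,\quad L(t)=\int_0^tY_s\,\dd s,\quad
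w=\frac{hI(A=a)}{\pi},\quad p=\frac{h}{P_0h},\quad q=\frac{w}{P_0w}.
$$
Each of these inherits any hat or subscript carried by $\eta$. The true value is $\eta_0$.

\begin{theorem}\label{th:eif}
Suppose that $\eta_0$ is admissible, and regard $h_0$ as a fixed function. In the nonparametric model, $\psi_0(t)$ is pathwise differentiable with efficient influence function
$$
\varphi_0(t)=\frac{h_0\{\mu_0(t)-\psi_0(t)\}+w_0\{L_0(t)-\mu_0(t)\}}{P_0h_0}.
$$
\end{theorem}

\subsection{Debiased machine learning estimators}

Split the sample, independently of the data, into a fixed number $K\ge2$ of folds whose sizes satisfy $\liminf n_k/n>0$. Let $P_{n,k}$ be the empirical distribution of fold $k$, and fit $\wh\eta_k$ on the other folds. The estimator is
\begin{equation}\label{eq:est}
\wh\psi(t)=\sum_{k=1}^K\frac{n_k}{n}\Psi_t(P_{n,k},\wh\eta_k),\qquad
\Psi_t(P,\eta)=\frac{P\{h\mu(t)\}}{Ph}+\frac{P[w\{L(t)-\mu(t)\}]}{Pw}.
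\end{equation}
Under the conditions below, the denominators are positive with probability tending to one. The estimator may be defined arbitrarily otherwise.

\begin{remark}\label{rem:same}
The RMTL and RMST estimators analyzed by \citet{xu2023}, which are those before shape correction, are $\wh\psi(t)$ and $t-\wh\psi(t)$ for the two choices of $\cJ$. Their influence functions are $\varphi_0(t)$ and $-\varphi_0(t)$. For continuous $G$ the formulas agree with the printed ones. When $G$ jumps, \eqref{eq:Y} gives the discrete or mixed version called for in their Remark~4. The substitution is written out in Section~\ref{sec:same}.
\end{remark}

\section{Asymptotic properties}

\subsection{Consistency and asymptotic linearity}

We measure the distance between two sets of curves by the following function of $X$:
$$
\dist(\eta,\eta')=\sup_{[0,\tau]}|S-S'|+\sup_{[0,\tau]}|F-F'|+\sup_{[0,\tau)}|G-G'| .
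$$
Let $B(t)=E\{L(t)\mid A=a,X\}-\mu_0(t)$ be the conditional bias of the pseudo-outcome. Lemma~\ref{lem:bias} expresses it as an integral of the outcome error against the censoring error. The following conditions are understood to hold for every fold.

\begin{condition}\label{c:adm}
The fits $\wh\eta_k$ and a nonrandom value $\eta_\infty$ are admissible.
\end{condition}

\begin{condition}\label{c:conv}
$\|\wh p_k-p_\infty\|+\|\wh q_k-q_\infty\|+\|\dist(\wh\eta_k,\eta_\infty)\|=o_P(1)$.
\end{condition}

\begin{condition}\label{c:dr}
The values $\eta_\infty$ and $\eta_0$ agree in $h$ and in at least one of the pairs $(S,F)$, $(\pi,G)$ and $(F,G)$.
\end{condition}

\begin{condition}\label{c:rate}
Each of the following is $o_P(n^{-1/2})$:
\begin{align*}
&\text{\rm(a) } P_0|\wh h_k-h_0|, &&\text{\rm(b) } P_0|(\wh\pi_k-\pi_0)\{\wh\mu_k(t)-\mu_0(t)\}|,\\
&\text{\rm(c) } |P_0(\wh w_k-\wh h_k)|\,P_0|\wh\mu_k(t)-\mu_0(t)|, &&\text{\rm(d) } P_0|\wh B_k(t)| .
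\end{align*}
\end{condition}

\begin{theorem}\label{th:cons}
(Consistency) Under Conditions~\ref{c:adm}--\ref{c:dr}, $\sup_{t\le\tau}|\wh\psi(t)-\psi_0(t)|=o_P(1)$.
\end{theorem}

For the main theorem, define the remainder
$$
R_t(\eta)=\Psi_t(P_0,\eta)-\psi_0(t),\qquad \wh R(t)=\sum_{k=1}^K\frac{n_k}{n}R_t(\wh\eta_k).
$$

\begin{theorem}\label{th:main}
(Asymptotic linearity) Under Conditions~\ref{c:adm} and~\ref{c:conv} with $\eta_\infty=\eta_0$,
\begin{equation}\label{eq:main}
\sup_{t\le\tau}\big|\wh\psi(t)-\psi_0(t)-P_n\varphi_0(t)-\wh R(t)\big|=o_P(n^{-1/2}).
\end{equation}
If Condition~\ref{c:rate} also holds at a given $t$, then
\begin{equation}\label{eq:al}
\wh\psi(t)=\psi_0(t)+P_n\varphi_0(t)+o_P(n^{-1/2}),
\end{equation}
and $n^{1/2}\{\wh\psi(t)-\psi_0(t)\}$ converges in distribution to $\mathcal N(0,\|\varphi_0(t)\|^2)$. If Condition~\ref{c:rate} holds uniformly in $t\le\tau$, then so does~\eqref{eq:al}, and $n^{1/2}(\wh\psi-\psi_0)$ converges weakly in the supremum norm to a tight mean-zero Gaussian process with covariance $P_0\{\varphi_0(u)\varphi_0(t)\}$. These limits are joint over the arms and causes for which the conditions hold.

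(Efficiency bounds) Restore the arm to the notation, and put
$$
v_a(X)=\var\{L_0(t,a)\mid A=a,X\},\qquad
\sigma^2(X)=\frac{v_1(X)}{\pi_0(1\mid X)}+\frac{v_0(X)}{\pi_0(0\mid X)} .
$$
Let $V(h_0)=P_0[\var\{\varphi_0(t,1)-\varphi_0(t,0)\mid A,X\}]$, the asymptotic variance of the estimated effect given covariates and treatments. If $\sigma^2$ is bounded away from zero, $V$ is minimized by $h_0\propto\sigma^{-2}$. In particular, if $v_0=v_1$ is a constant, $V$ is minimized by the overlap tilt $h_0\propto\var(A\mid X)$.
\end{theorem}

By Theorem~\ref{th:eif}, the variance $\|\varphi_0(t)\|^2$ is the semiparametric efficiency bound. By~\eqref{eq:main}, the expansion~\eqref{eq:al} holds \emph{if and only if} $\wh R(t)=o_P(n^{-1/2})$, both pointwise and uniformly. Thus, for consistent nuisance estimators, the theorem covers every case in which that expansion is true.

\subsection{Comparison of regularity conditions}

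This subsection is not used in the proofs of Theorems~\ref{th:eif}--\ref{th:main}. Write X1--X13 for Conditions 1--13 in the supplement of \citet{xu2023}. We have made explicit several conventions of their proofs: $K$, $h$ and $F$ are bounded; $\eta_\infty=\eta_0$ for asymptotic linearity; and overlap weights minimize the conditional variance $V$ when $v_0=v_1$ is constant.

Conditions X1--X7 concern boundedness, convergence and double robustness. Condition X8 consists of our Condition~\ref{c:rate}(a) and
\begin{equation}\label{eq:X8}
1/P_{n,k}\wh w_k-1/P_0h_0=o_P(n^{-1/2}).
\end{equation}
Let X8$'$ be the weaker condition with $O_P$ in place of $o_P$ in~\eqref{eq:X8}. Next, with $\rho=G_0/G$, define
$$
D_1(t)=\int_{(0,t]}(\rho_--1)\,\dd(S_0/S),\qquad
D_3(t)=\int_{(0,t]}(\rho_--1)\,\dd(\Lambda_j-\Lambda_{j,0}),
$$
evaluated at $\wh\eta_k$. Conditions X9--X13 consist of our Condition~\ref{c:rate}(b), the rate $P_0|D_1(t)|=o_P(n^{-1/2})$ and, for the RMTL, the rate $P_0|D_3(t)|=o_P(n^{-1/2})$. These are imposed at $t=\tau$ for the pointwise result and uniformly in $t$ for the uniform result.

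\begin{proposition}\label{prop}
\begin{enumerate}[(i)]
\item Conditions X1--X3 for the RMST, or X2, X5 and X6 for the RMTL, imply Conditions~\ref{c:adm}--\ref{c:dr}. If also $\eta_\infty=\eta_0$, then X8$'$ implies Condition~\ref{c:rate}(a) and (c) uniformly in $t$.
\item For the RMST, $P_0|\wh B_k(t)|\le\int_0^tP_0|D_1(s)|\,\dd s$. For the RMTL,
$$
P_0|\wh B_k(t)|\le t\,P_0\Big\{\epsilon\sup_{s\le t}|D_1(s)|+\sup_{s\le t}|D_3(s)|\Big\}.
$$
Up to a constant factor, the suprema may be moved outside $P_0$ if $\dd\wh F_k$ and $-\dd S_0$ are bounded above by a measure of bounded mass that does not depend on $X$.
\item Under either set of conditions in the first sentence of (i), \eqref{eq:X8} is false.
\item With X8$'$ in place of X8, the original pointwise conditions for the RMST do not imply~\eqref{eq:al} at $t=\tau$. Neither do the original pointwise or uniform conditions for the RMTL.
\end{enumerate}
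\end{proposition}

By (iii), the original asymptotic linearity theorem is vacuous as printed, and the first correction is to relax X8. By (i) and (ii), consistency for both estimands and uniform asymptotic linearity for the RMST then hold under the original conditions. The extra conditions X4 and X7 for uniformity are not needed.

By (iv), the remaining claims need a second correction, whatever the method of proof. The original argument arrives at the bias $\wh B_k$ and bounds it by taking a time-varying factor out of an integral against a signed measure, which is not valid. Condition~\ref{c:rate}(d) leaves that factor in place, and (ii) supplies valid bounds.

\section{Discussion}

The simplification comes from the cumulative form of the estimands. The argument does not give uniform results for the survival or incidence curve itself, for which we refer to \citet{westling2024}.

Condition~\ref{c:rate} allows slowly converging nuisance estimators. By Lemma~\ref{lem:bias}, $|B(t)|$ is at most a constant times the supremum error of $(S,F)$ times the total variation of $G-G_0$, so parts (b)--(d) are all of second order. Part (a), inherited from X8, is of first order and in effect treats the tilt as known. If the tilt depends on an unknown propensity score, the efficient influence function has an additional term, which~\eqref{eq:est} does not include \citep{crump2006,wang2025,tenkorang2026}.

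\newpage
\appendix

\begin{center}
{\Large\textbf{Supplementary material}}
\end{center}

\section{Proof of Theorems}

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, time, the observation or the fitted functions.

\subsection{Lemma~\ref{lem:bias}}

\begin{lemma}\label{lem:bias}
Let $\eta$ be admissible, $\rho=G_0/G$, and
$$
e_s(u)=F_0(s)-F_0(u)-\frac{S_0(u)}{S(u)}\{F(s)-F(u)\}.
$$
Then $B(t)=\int_0^tb(s)\,\dd s$, where
\begin{equation}\label{eq:b}
b(s):=E(Y_s\mid A=a,X)-F_0(s)=\int_{(0,s)}e_s\,\dd\rho .
\end{equation}
Moreover, with $\kappa=\pi_0/\pi$ and $c=P_0w/P_0h=P_0(p\kappa)$,
\begin{equation}\label{eq:R}
R_t(\eta)=P_0\{(p-p_0)\mu_0(t)\}+P_0\big[p(1-\kappa/c)\{\mu(t)-\mu_0(t)\}\big]+P_0\{p\kappa B(t)\}/c .
\end{equation}
\end{lemma}

\begin{proof}
Given $A=a$ and $X$, independent censoring implies
\begin{equation}\label{eq:law}
\begin{gathered}
P(\tT\in\dd u,\tJ\in\cJ)=G_0(u-)\,\dd F_0(u),\qquad
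P(\tT\in\dd u,\Delta=0)=-S_0(u)\,\dd G_0(u),\\
P(\tT>u)=S_0(u)G_0(u).
\end{gathered}
\end{equation}
Taking the mean of each term of~\eqref{eq:Y} therefore gives
$$
E(Y_s\mid A=a,X)=\int_{(0,s]}\rho_-\,\dd F_0-\int_{(0,s)}Q_sS_0\Big\{\frac{\dd G_0}{G_-}+G_0\,\dd(1/G)\Big\}.
$$
The expression in braces is $\dd\rho$, by the product rule. Since $\rho(v-)=1+\int_{(0,v)}\dd\rho$, Fubini's theorem turns the first integral into $F_0(s)+\int_{(0,s)}\{F_0(s)-F_0(u)\}\,\dd\rho(u)$. This proves~\eqref{eq:b}.

Next, $q$ vanishes when $A\ne a$, and $E(q\mid X)=p\kappa/c$. Hence
$$
\Psi_t(P_0,\eta)=P_0\{p\mu(t)\}+P_0\big[p\kappa\{B(t)+\mu_0(t)-\mu(t)\}\big]/c .
$$
Subtracting $\psi_0(t)=P_0\{p_0\mu_0(t)\}$ gives~\eqref{eq:R}.
\end{proof}

\subsection{Lemma~\ref{lem:stable}}

\begin{lemma}\label{lem:stable}
For admissible $\eta$ and $\eta'$, we have $|Y_s|\lesssim1$ and $|Y_s-Y'_s|\lesssim\dist(\eta,\eta')$.
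\end{lemma}

\begin{proof}
On $[0,s)$, the function $1/G$ is bounded and monotone, and $Q_s$ is a product of two bounded monotone functions. So both have supremum and total variation $\lesssim1$, and $|Y_s|\lesssim1$. Also $Q_s-Q_s'$ and $U=1/G-1/G'$ are $\lesssim\dist(\eta,\eta')$ in absolute value, which handles the first term of~\eqref{eq:Y}. Integrating by parts, with $U(0)=0$, the two integral terms differ by
$$
\int_{(0,z)}(Q_s-Q'_s)\,\dd(1/G)+Q'_s(z-)U(z-)-\int_{(0,z)}U_-\,\dd Q'_s .
$$
Each of these three terms is $\lesssim\dist(\eta,\eta')$ in absolute value.
\end{proof}

\subsection{Lemma~\ref{lem:mean}}

\begin{lemma}\label{lem:mean}
Let $\wh\omega(O)\ge0$ and $\wh f_s(O)$ be fitted outside fold $k$, and let $\omega(O)$ and $f_s(O)$ be nonrandom functions. Suppose that $P_0\wh\omega=P_0\omega=1$, that $\omega$, $f_s$ and $\wh f_s$ are uniformly bounded, and that $\|\wh\omega-\omega\|+\int_0^\tau\|\wh f_s-f_s\|\,\dd s=o_P(1)$. Then, with $g_s=\omega\{f_s-P_0(\omega f_s)\}$,
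$$
\frac{P_{n,k}(\wh\omega\wh f_s)}{P_{n,k}\wh\omega}=P_0(\wh\omega\wh f_s)+P_{n,k}g_s+\xi_s,
\qquad\int_0^\tau|\xi_s|\,\dd s=o_P(n^{-1/2}).
$$
\end{lemma}

\begin{proof}
Put $\wh g_s=\wh\omega\{\wh f_s-P_0(\wh\omega\wh f_s)\}$, so that
$$
\xi_s=\frac{P_{n,k}(\wh g_s-g_s)+(1-P_{n,k}\wh\omega)P_{n,k}g_s}{P_{n,k}\wh\omega}.
$$
Both $\wh g_s$ and $g_s$ have mean zero under $P_0$. The identity $\wh\omega\wh f_s-\omega f_s=(\wh\omega-\omega)\wh f_s+\omega(\wh f_s-f_s)$, used again with the two weighted means in place of $\wh f_s$ and $f_s$, gives $\|\wh g_s-g_s\|\lesssim\|\wh\omega-\omega\|+\|\wh f_s-f_s\|$. By Fubini's theorem and the variance of a sample mean,
\begin{equation}\label{eq:var}
E\Big\{\int_0^\tau|P_{n,k}(\wh g_s-g_s)|\,\dd s\ \Big|\ \text{fitted functions}\Big\}
\le n_k^{-1/2}\int_0^\tau\|\wh g_s-g_s\|\,\dd s=o_P(n^{-1/2}).
\end{equation}
By the conditional Markov inequality, the integral on the left is itself $o_P(n^{-1/2})$. The same variance calculation shows that $\int_0^\tau|P_{n,k}g_s|\,\dd s$ and $P_{n,k}\wh\omega-1$ are $O_P(n^{-1/2})$. Substituting these three bounds into $\xi_s$ proves the lemma.
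\end{proof}

\subsection{Proof of Theorem~\ref{th:eif}}

This proof is not needed for Theorems~\ref{th:cons} and~\ref{th:main}. Let $\dd P_\theta=(1+\theta\zeta)\,\dd P_0$, where $\zeta(O)$ is bounded with mean zero. Given $A=a$ and $X$, the hazards identified by $P_\theta$ are
$$
\dd\Lambda_{j,\theta}(u)=\frac{P_\theta(\tT\in\dd u,\tJ=j)}{P_\theta(\tT\ge u)},\qquad
\dd\Lambda^C_\theta(u)=\frac{P_\theta(\tT\in\dd u,\Delta=0)}{P_\theta(\tT>u)+P_\theta(\tT=u,\Delta=0)} .
$$
The curves $S_\theta$ and $G_\theta$ are the product limits of $\sum_j\Lambda_{j,\theta}$ and $\Lambda_\theta^C$, and $\dd F_\theta=S_{\theta-}\sum_{j\in\cJ}\dd\Lambda_{j,\theta}$. Since $S_\theta G_\theta$ has the hazard of $\tT$, these curves satisfy~\eqref{eq:law} under $P_\theta$. So Lemma~\ref{lem:bias} applies with $P_\theta$ as the truth and $\eta_0$ as the working value.

Each hazard is $1+O(\theta)$ times its value at $\theta=0$, uniformly in time and $X$. By admissibility, the hazards of $S_0$ and $G_0$ have mass at most $\log\epsilon$ and jumps at most $1-1/\epsilon$. Taking logarithms of the product limits shows that $S_\theta/S_0$ and $G_\theta/G_0$ are $1+O(\theta)$. Hence $\dd S_\theta$, $\dd F_\theta$ and $\dd G_\theta$ are also $1+O(\theta)$ times their values at zero.

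It follows that $e_s=O(\theta)$ and that $\rho=1+(G_\theta-G_0)/G_0$ has total variation $O(\theta)$, so the last term of~\eqref{eq:R} is $O(\theta^2)$. The middle term is a product of two $O(\theta)$ factors, and the first is zero because the tilt is fixed. Thus
$$
\psi_\theta(t)=\Psi_t(P_\theta,\eta_0)+O(\theta^2).
$$
We have $P_0w_0=P_0h_0$ and, by~\eqref{eq:b}, $P_0[w_0\{L_0(t)-\mu_0(t)\}]=0$. Differentiating the two ratios in~\eqref{eq:est} at $\theta=0$ therefore gives $P_0\{\varphi_0(t)\zeta\}$. The scores $\zeta$ are dense among mean-zero functions in $L^2(P_0)$, and $P_0\varphi_0(t)=0$, so $\varphi_0(t)$ is the efficient influence function. \qed

\subsection{Proof of Theorem~\ref{th:cons}}

The ratios in~\eqref{eq:est} are unchanged when $h$ and $w$ are replaced by $p$ and $q$. Under Conditions~\ref{c:adm} and~\ref{c:conv}, Lemma~\ref{lem:stable} shows that Lemma~\ref{lem:mean} applies to
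$$
(\omega,f_s)=(p,\,F(s))\qquad\text{and}\qquad(\omega,f_s)=(q,\,Y_s-F(s)),
$$
evaluated at $\eta_\infty$ and, for the fitted versions, at $\wh\eta_k$. Let $\ell_s$ be the sum of the two functions $g_s$. It is bounded and has mean zero. Add the two expansions, integrate over $s\in[0,t]$ and average over the folds to obtain
\begin{equation}\label{eq:expand}
\sup_{t\le\tau}\Big|\wh\psi(t)-\psi_0(t)-\wh R(t)-\int_0^tP_n\ell_s\,\dd s\Big|=o_P(n^{-1/2}).
\end{equation}

As in~\eqref{eq:var}, $\int_0^\tau|P_n\ell_s|\,\dd s=O_P(n^{-1/2})$. By Lemma~\ref{lem:stable} and Condition~\ref{c:conv}, $\sup_t|\wh R(t)-R_t(\eta_\infty)|=o_P(1)$. It remains to check that all three terms of~\eqref{eq:R} vanish at $\eta_\infty$ under Condition~\ref{c:dr}. The first vanishes because $h_\infty=h_0$. The second vanishes because $F$ or $\pi$ is correct, giving $\mu=\mu_0$ or $\kappa=c=1$. The third vanishes because $(S,F)$ or $G$ is correct, giving $e_s=0$ or $\dd\rho=0$. \qed

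\subsection{Proof of Theorem~\ref{th:main}}

When $\eta_\infty=\eta_0$, \eqref{eq:b} gives $P_0[q_0\{Y_{s,0}-F_0(s)\}]=0$. Also $P_0w_0=P_0h_0$. Hence $\int_0^t\ell_s\,\dd s=\varphi_0(t)$, and~\eqref{eq:expand} becomes~\eqref{eq:main}.

By Condition~\ref{c:rate}(a), $P_0\wh h_k\ge P_0h_0/2$ with probability tending to one. On that event, since $\kappa$ and $c$ lie in $[1/\epsilon,\epsilon]$, we have at $\eta=\wh\eta_k$
$$
p\lesssim1,\qquad P_0|p-p_0|\lesssim P_0|h-h_0|,\qquad |1-\kappa/c|\lesssim|\pi-\pi_0|+|P_0(w-h)| .
$$
So~\eqref{eq:R} bounds $|R_t(\wh\eta_k)|$ by a constant times the sum of the four quantities in Condition~\ref{c:rate}. This proves~\eqref{eq:al}, both pointwise and uniformly.

Let $Z_n(t)=n^{1/2}P_n\varphi_0(t)$. Its finite-dimensional limits, jointly over arms and causes, are given by the central limit theorem. Moreover $Z_n(0)=0$ and, by the Cauchy--Schwarz inequality,
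$$
|Z_n(t)-Z_n(u)|^2\le|t-u|\int_0^\tau n(P_n\ell_s)^2\,\dd s .
$$
The integral has the finite mean $\int_0^\tau\|\ell_s\|^2\,\dd s$ for every $n$. By Markov's inequality and the Arzel\`a--Ascoli theorem, $Z_n$ is tight in $C[0,\tau]$. This proves the weak convergence.

Finally, given $A=a$ and $X$, the only random part of $\varphi_0(t,1)-\varphi_0(t,0)$ is $\pm p_0L_0(t,a)/\pi_0(a\mid X)$. By the Cauchy--Schwarz inequality again,
$$
V(h_0)=\frac{P_0(h_0^2\sigma^2)}{(P_0h_0)^2}\ge\frac{1}{P_0(\sigma^{-2})},
$$
with equality for $h_0\propto\sigma^{-2}$. If $v_0=v_1=v$ is a positive constant, then $\sigma^{-2}=\var(A\mid X)/v$. If $v=0$, every tilt is a minimizer. \qed

\section{Comparison with the original formulation}

\subsection{Remark~\ref{rem:same}}\label{sec:same}

Put $N^C(u)=I(\tT\le u,\Delta=0)$, $\dd\Lambda^C=-\dd G/G_-$ and $\dd M^C(u)=\dd N^C(u)-I(C\ge u,T>u)\,\dd\Lambda^C(u)$. Since $\dd\Lambda^C/G=\dd(1/G)$, for bounded $f$ and $z=t\wedge\tT$ we have
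\begin{equation}\label{eq:MC}
\int_{(0,t)}\frac{f\,\dd M^C}{G}=\frac{I(\tT<t,\Delta=0)f(\tT)}{G(z-)}-\int_{(0,z)}f\,\dd(1/G).
\end{equation}
Integrating~\eqref{eq:Y} over $s$ and taking $f(u)=\int_0^tQ_s(u)\,\dd s$ gives
$$
L(t)=\frac{(t-z)I(\tJ\in\cJ)}{G(z-)}+\int_{(0,t)}\frac{\mu(t)-\mu(u)-(t-u)F(u)}{S(u)G(u)}\,\dd M^C(u).
$$
With $f=1$ and $\Delta(t)=I(C\ge t\wedge T)$, \eqref{eq:MC} reads $1=\Delta(t)/G(z-)+\int_{(0,t)}\dd M^C/G$. When $\cJ$ contains all causes and $F=1-S$, multiplying this by $t$ and subtracting $L(t)$ gives
$$
t-L(t)=\frac{\Delta(t)z}{G(z-)}+\int_{(0,t)}\Big\{u+\frac{\int_u^tS(s)\,\dd s}{S(u)}\Big\}\frac{\dd M^C(u)}{G(u)} .
$$
For continuous $G$, we have $G=G_-$ and may replace the risk indicator by $I(\tT\ge u)$. The last two displays are then the pseudo-outcomes in equations (4) and (2) of \citet{xu2023}, with a unit censored exactly at $t$ counted as complete. Finally, replacing $(\mu,L)$ by $(t-\mu,t-L)$ changes $\Psi_t$ to $t-\Psi_t$.

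\subsection{Proof of Proposition~\ref{prop}}

(i) Condition~\ref{c:adm} follows from X2 and the stated conventions, and Condition~\ref{c:dr} from X3 or X6. Below, convergence means that the $L^2(P_0)$ norm of the error, after a supremum over time, is $o_P(1)$. Both X1 and X5 include convergence of $\wh h_k/P_{n,k}\wh h_k$ to $p_\infty$, of $\wh w_k$ to $w_\infty$, and of $1/\wh G_{k-}$ to $1/G_{\infty-}$. Dividing the first two by their $P_0$-means gives convergence of $\wh p_k$ and $\wh q_k$, and the third gives that of $\wh G_k$.

For the RMST, X1 includes convergence of the fitted version of $m(u)=\int_0^\tau S(s)\,\dd s/S(u)$. As $m$ lies in $[\tau/\epsilon,\tau\epsilon]$ and $S(u)=m(0)/m(u)$, $\wh S_k$ converges. For the RMTL, X5 includes convergence of $\wh F_k/\wh S_k$ and of the all-cause hazard $\wh\Lambda_k$, so it suffices that $\Lambda\mapsto S$ is Lipschitz in the supremum norm. Now $\log S(t)=-\Lambda(t)+\sum_{u\le t}f(\Lambda\{u\})$ with $f(x)=x+\log(1-x)$. The jumps $\Lambda\{u\}$ are at most $1-1/\epsilon$ and sum to at most $\log\epsilon$, and on that range $|f(x)-f(y)|\le\epsilon(x+y)|x-y|$. This gives the Lipschitz bound, and hence Condition~\ref{c:conv}.

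Under X8$'$, $P_{n,k}\wh w_k=P_0h_0+O_P(n^{-1/2})$. Chebyshev's inequality gives $(P_{n,k}-P_0)\wh w_k=O_P(n^{-1/2})$. Together with (a), these yield $P_0(\wh w_k-\wh h_k)=O_P(n^{-1/2})$. Since $\sup_tP_0|\wh\mu_k(t)-\mu_0(t)|=o_P(1)$, part (c) follows.

\medskip
(ii) As $e_s(s)=0$ and $\rho(0)=1$, integration by parts in~\eqref{eq:b} gives $b(s)=-\int_{(0,s]}(\rho_--1)\,\dd e_s$. For the RMST, $e_s(u)=S(s)S_0(u)/S(u)-S_0(s)$, so
\begin{equation}\label{eq:bS}
b(s)=-S(s)D_1(s).
\end{equation}
For the RMTL, $\dd e_s=S_{0-}\,\dd(\Lambda_j-\Lambda_{j,0})-\{F(s)-F\}\,\dd(S_0/S)$, and Fubini's theorem gives
\begin{equation}\label{eq:bF}
b(s)=\int_{(0,s]}D_1(u-)\,\dd F(u)+\int_{(0,s]}D_3(u)\,\dd S_0(u)-S_0(s)D_3(s).
\end{equation}
Both bounds follow by integrating over $s$. Given a dominating measure, apply $P_0$ inside the integrals that bound~\eqref{eq:bF}, and use $P_0|D_1(u-)|\le\sup_{v<u}P_0|D_1(v)|$, which holds by Fatou's lemma.

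\medskip
(iii) Since $\|\wh w_k-w_\infty\|=o_P(1)$, Chebyshev's inequality gives
$$
n_k^{1/2}(P_{n,k}\wh w_k-P_0h_0)=n_k^{1/2}(P_0\wh w_k-P_0h_0)+n_k^{1/2}(P_{n,k}-P_0)w_\infty+o_P(1).
$$
The first two terms on the right are independent. The second has a nondegenerate normal limit, because $w_\infty$ has positive mean and vanishes on $\{A\ne a\}$, an event of positive probability. Its distribution function therefore converges uniformly, so its probability of lying in an interval of length one is eventually bounded away from one, wherever the interval is placed. Hence the left side is not $o_P(1)$, contrary to~\eqref{eq:X8}.

\medskip
(iv) Take $\tau=4$, $X$ uniform on $(1,2)$, $\wh h_k=h_0=1$, $\wh\pi_k=\pi_0=1/2$ and $C=6$. Given $(A,X)$, let $T$ equal $X$ or $5$ with probability $1/2$ each. Put $\delta=n^{-1/8}/4$ and $1/\wh G_k(u)=1+\delta I(u\ge1/2)$. Then X8$'$ and Condition~\ref{c:rate}(b) hold, and $R_4(\wh\eta_k)=P_0\wh B_k(4)$ by~\eqref{eq:R}. In both examples below the fits are admissible and within $O(\delta)$ of the truth uniformly, so the relevant conditions among X1--X7 hold.

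For the RMST, let $\wh S_k(u)=S_0(u)+\delta I(X\le u<X+1)$. Then $D_1=\delta(S_0/\wh S_k-1)$ vanishes at $\tau$, as the pointwise conditions require. But~\eqref{eq:bS} gives $b(s)=\delta^2I(X\le s<X+1)$, so $\wh B_k(4)=\delta^2$.

For the RMTL, let there be two equally likely causes, independent of everything else, so that $\Lambda_{j,0}(u)=I(u\ge X)/4$ on $[0,4]$. Take $\wh S_k=S_0$ and $\wh\Lambda_{j,k}(u)=\Lambda_{j,0}(u)-\delta I(X\le u<X+1/n)$. Then $D_1=0$ and $D_3(u)=-\delta^2I(X\le u<X+1/n)$, so $\sup_tP_0|D_3(t)|\le1/n$ and the uniform conditions hold. But~\eqref{eq:bF} gives $b(s)\ge\delta^2I(s\ge X)/2$, so $\wh B_k(4)\ge\delta^2$.

In both cases $n^{1/2}\wh R(4)\ge n^{1/4}/16$, and~\eqref{eq:main} shows that~\eqref{eq:al} fails. \qed

\end{document}
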